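\documentclass[journal,10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Short Proofs of Two Regret Bounds for Uncoordinated Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bande and Veeravalli stated two main results for an unknown number of anonymous users who share a set of channels. With stochastic rewards, the regret is constant in time with high probability, even if users outnumber channels. With adversarial, user-dependent rewards, the regret is $O(T^{3/4})$ over a horizon $T$. Short proofs of both bounds are given, including their explicit constants. The common step is a two-channel procedure that counts and ranks the users without error, after which one user does all the learning. The proofs also remove the exponential factors from both bounds and improve $T^{3/4}$ to $T^{2/3}$. The bounds are proved for new algorithms in the original model, because neither statement holds verbatim. It is shown that the original adversarial algorithm can have linear regret, and that no algorithm meets the stochastic bound if its accuracy parameter is unrestricted.
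\end{abstract}

\section{Introduction}

Devices that share spectrum without a controller have two tasks. They must find out which channels are good, and they must spread themselves over those channels. In the multi-user multi-armed bandit (MAB) model of this problem, a user sees only her own reward and whether she collided. Much of the difficulty in the analysis comes from doing both tasks at once, since the experiments of one user disturb the samples of the others.

Bande and Veeravalli \cite{BV} considered $K$ users and $M$ channels, where the users run the same algorithm, share a clock, and do not know $K$. Their paper has two theorems headed ``Main Result'': a stochastic bound \cite[Theorem 1]{BV} and an adversarial bound \cite[Theorem 5]{BV}, recalled in \eqref{eq:bv1} and \eqref{eq:bv2} below. The argument for the first uses ten lemmas, most of them about clustering rewards by the unobserved number of users on a channel. The argument for the second combines Exp3.P with repeated collision resolution.

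The short later proofs that we know of assume more. In \cite{BMV}, Bande, Magesh and Veeravalli report that they no longer believe a clustering-based guarantee in the conference version of \cite{BV}. They replace clustering by sampling in groups of prescribed size, but require that identifiers and the value of $K$ be supplied to the users. The adversarial algorithm in \cite{ALK} lets a coordinator run exponential weights in blocks and has regret $O(T^{2/3})$, but assumes that $K<M$ is known and that all users have the same rewards. For common rewards and labeled users, much longer arguments give regret $\widetilde O(\sqrt T)$, for two users in \cite{BLPS} and for any $K<M$ in \cite{Gan}.

In this work, we separate the two tasks without those assumptions. The users first count and rank themselves (Lemma \ref{lem:rank}), and the first user then solves a centralized problem. The stochastic bound follows from a one-user exchange argument and one application of Bernstein's inequality. The adversarial bound follows from the usual exponential weights calculation, which we give in full. These proofs use no other external result.

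Most of the ingredients are known. The three steps of our ranking procedure follow the initialization of Proutiere and Wang \cite{PW}, which builds on musical chairs \cite{RSS}. There the chairs are channels, so $K<M$ is needed. Our change is to use time slots as chairs and to add one chair per round, so that no bound on $K$ is needed. Error-free counting has also been studied in beeping networks \cite{CMRZ}. Sending bits through collisions is taken from \cite{BP}, and the use of a leader from \cite{ALK,PW,BKMP}. Sampling in groups is taken from \cite{BMV}, and rotation through an optimal allocation appears in \cite{BMV,WXL}. Our adversarial algorithm is a variant of that in \cite{ALK}, in which each user returns one random bit per block. Its learner is Exp3 \cite{ACFS} in semi-bandit form (see \cite{ABL}).

Our statements differ from those in \cite{BV} in two ways. First, they concern different algorithms. These use only the observations allowed in \cite{BV}, but they collide on purpose in order to signal. Second, the accuracy $\epsilon$ in the stochastic bound must be fine enough to identify an optimal allocation, as the proof in \cite{BV} tacitly assumes. The Appendix, which the proofs do not use, shows that $\epsilon$ must be restricted and that the adversarial algorithm must be changed.

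\section{System Model and Notation}

There are $K\ge1$ users and $M\ge2$ channels. In each time slot, every user selects a channel, and then observes her reward in $[0,1]$ and whether anyone else selected that channel. The users start together, know $M$, and run the same algorithm with independent private randomness. They have no identifiers, do not know $K$, and cannot stay silent. We write $[n]=\{1,\dots,n\}$ and $\rho=\frac{K-1}{M-1}$. Note that
\begin{equation}\label{eq:rho}
M(1+\rho)\ge M+K-1\ge K,\qquad Me^{\rho}\ge 2K.
\end{equation}
The last inequality follows from the first if $K<M$, and from $e^\rho\ge2\rho\ge 2K/M$ otherwise.

\subsection{Stochastic setting}

The \emph{load} of a channel is the number of users on it. At load $n$, channel $m$ gives each of its users a reward with mean $\mu(m,n)$ and variance at most $\sigma^2$. The distribution depends only on $(m,n)$, draws in different slots are independent, and $\mu(m,n)$ is non-increasing in $n$. An \emph{allocation} is a vector $f$ of loads with sum $K$. Let
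\[
J(f)=\sum_{m} f(m)\mu(m,f(m)),\qquad R(T)=\sum_{t=1}^T\Bigl(\max_f J(f)-J(f_t)\Bigr),
\]
where $f_t$ is the allocation in slot $t$. Each slot contributes at most $K$ to $R(T)$.

As in \cite{BV}, optimal allocations have loads at most a known integer $\beta$. We call $\epsilon\in(0,1)$ \emph{admissible} if every optimal allocation remains strictly better than every suboptimal one when each $\mu(m,n)$ is changed by at most $\epsilon$. It suffices that $2K\epsilon$ be less than the gap between the two largest values of $J$.

The separability condition of \cite{BV} requires $\mu(m,1),\dots,\mu(m,\beta)$ to be at least $4Mce^{\rho}\sqrt{\sigma^2+\epsilon_2}$ apart, where $\epsilon_2>0$ and the proof there takes $c>16$. This spacing exceeds $\sigma$, so $(\beta-1)\sigma\le1$. We may take $\sigma\le\frac12$, and hence
\begin{equation}\label{eq:var}
\beta\sigma^2\le1.
\end{equation}
We assume only \eqref{eq:var}.

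There is also a fairness rule: after $T_x$ consecutive slots on a channel, a user must stay off it for $T_x$ slots. Like \cite{BV}, we impose this rule in the allocation phase, and for this purpose only we assume that optimal allocations have loads at most $K/2$.

Theorem 1 of \cite{BV} asserts that, with probability greater than $1-\delta$, the expected regret is at most
\begin{equation}\label{eq:bv1}
K(T_0+T_c)+N_0K^2Me^{\rho},\qquad
T_0=\left\lceil\frac{32Me^{\rho}}{\epsilon^2}\ln\frac{2MK\beta(\beta+1)}{\delta}\right\rceil,
\end{equation}
where $T_c=O(T_0)$, and $N_0\ge2$ is a parameter of the algorithm in \cite{BV}.

\subsection{Adversarial setting}

Here $K\le M$ and the horizon $T$ is known. An adversary fixes rewards $g_t^k(m)\in[0,1]$ in advance. (Against an adaptive adversary, sub-linear regret is impossible \cite[Proposition 3]{BLPS}.) If user $k$ is alone on channel $m$ in slot $t$, she receives $r_t^k=g_t^k(m)$. If she collides, she receives $r_t^k=0$. Let $\Pi$ be the set of \emph{assignments}, that is, injective maps from $[K]$ to $[M]$. The expected regret is
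\[
\E[R(T)]=\max_{\pi\in\Pi}\E\left[\sum_{t=1}^T\sum_{k=1}^K\bigl(g_t^k(\pi(k))-r_t^k\bigr)\right].
\]
The benchmark in \cite{BV} does not say which user receives which of its $K$ channels, so we have maximized over that choice too. Theorem 5 of \cite{BV} asserts that the expected regret is at most
\begin{equation}\label{eq:bv2}
KHT^{3/4},\qquad H=5.15\sqrt{M\ln M}+\sqrt{\frac{M}{\ln M}}+\frac{KM^K}{\sqrt{M\ln M}}.
\end{equation}

\section{Stochastic Setting}

\subsection{Algorithm}

We say that a user \emph{calls} when she selects channel 1. During signaling, users who are not calling select channel 2 and ignore what they observe. Thus a caller learns whether there is another caller. The users begin with Algorithm \ref{alg:rank}, which uses only this operation. Initially nobody has a seat.

\begin{algorithm}[h]
\caption{Rank}\label{alg:rank}
\begin{algorithmic}[1]
\For{round $s=1,2,\dots$}
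\State \emph{Claim} ($s$ slots). The holder of seat $i$ calls in slot $i$. A user without a seat calls in one uniformly random slot $i\in[s]$, and takes seat $i$ if she does not collide.
\State \emph{Check} ($s$ slots). The holder of seat $i$ calls in slot $i$. A user still without a seat calls in all $s$ slots.
\State A seated user whose Check call did not collide sets $S\gets s$ and leaves the loop.
\EndFor
\State \emph{Meet.} For each pair $i<j$ in $[S]$, use one slot in which the holders of seats $i$ and $j$, if any, call.
\end{algorithmic}
\end{algorithm}

Lemma \ref{lem:rank} shows that the users then know $K$ and have distinct ranks in $[K]$. We name users by their ranks and call user 1 the \emph{leader}. One user can now send a bit to another in any agreed slot: the receiver calls, the sender calls if the bit is 1, and nobody else calls. Sending the name of a channel takes $\lceil\log_2M\rceil$ slots.

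The full procedure is Algorithm \ref{alg:sto}. Its inputs are $M,\beta,\epsilon,\delta$ and $T_x$. After Rank, every user computes
\[
T_1=\frac{M(1+\rho)}{\epsilon^2}\ln\frac{2MK}{\delta},\qquad
B=\min\left\{\beta,K,\left\lfloor\frac{1+\rho}{\epsilon}\right\rfloor\right\},\qquad
N=\left\lceil\frac{3T_1}{MB}\right\rceil.
\]

\begin{algorithm}[h]
\caption{Stochastic rewards}\label{alg:sto}
\begin{algorithmic}[1]
\State Run Rank.
\State \emph{Estimation.} For each $(m,n)\in[M]\times[B]$, users $1,\dots,n$ select channel $m$ for $N$ slots, while the others select a different channel. The leader records her average reward $\hat\mu(m,n)$.
\State The leader maximizes $\sum_m f(m)\hat\mu(m,f(m))$ over allocations with loads at most $B$. She writes a maximizer $\hat f$ as a list $c_1\le\dots\le c_K$ in which channel $m$ occurs $\hat f(m)$ times.
\State For $k=2,\dots,K$, she sends $c_k$ and $c_{k+\lfloor K/2\rfloor}$ to user $k$, with indices taken modulo $K$.
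\State \emph{Allocation.} Each user $k\in[K]$ alternates between $T_x$ slots on $c_k$ and $T_x$ slots on $c_{k+\lfloor K/2\rfloor}$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\subsubsection{Ranking phase}
The first lemma makes no assumption on the rewards, so it serves both settings.

\begin{lem}\label{lem:rank}
All users finish Rank in the same slot, knowing $K$ and holding distinct ranks in $[K]$. The duration $\tau$ of Rank satisfies $\E[\tau]\le4K^2+144K$.
\end{lem}

\begin{IEEEproof}
Only a lone caller can take a seat, and its holder calls there in every later round. So no seat has two holders. If some user is unseated during Check, every seated user collides and nobody leaves. Otherwise no call collides and everybody leaves. During Meet, each user learns which other seats are held. This gives her $K$, and her rank in the order of the seats.

In round $s$, the other users call in at most $K-1$ Claim slots. If $s\ge\frac32(K-1)$, an unseated user therefore succeeds with probability at least $\frac13$, whatever the past. Let $Y_k$ be the number of such rounds that user $k$ begins unseated. It is dominated by a geometric variable with parameter $\frac13$, whose second moment is 15. Hence $Y=\max_kY_k$ satisfies $\E[Y^2]\le\sum_k\E[Y_k^2]\le15K$. Since $S\le\frac32(K-1)+Y$,
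\[
\tau=S(S+1)+\binom S2\le\frac32(S+1)^2\le\frac32\left(\frac{3K}2+Y\right)^2
=4K^2+\frac{48}5Y^2-\frac58\left(K-\frac{18}5Y\right)^2 .
\]
Drop the last term and take expectations.
\end{IEEEproof}

\subsubsection{Estimation phase}
We use Bernstein's inequality \cite{BLM}: the average of $N$ i.i.d.\ variables in $[0,1]$ with variance at most $\sigma^2$ differs from their mean by more than $\epsilon$ with probability at most $2\exp\bigl(-N\epsilon^2/(2\sigma^2+2\epsilon/3)\bigr)$.

\begin{lem}\label{lem:est}
Let $\mathcal E$ be the event that $|\hat\mu(m,n)-\mu(m,n)|\le\epsilon$ for all $(m,n)\in[M]\times[B]$. Then $\mathcal E$ is independent of $\tau$, and $\Pr(\mathcal E)>1-\delta$.
\end{lem}

\begin{IEEEproof}
Whatever happened during Rank, each estimate averages $N$ fresh samples at the prescribed load. This gives the independence. Since $B\sigma^2\le1$ by \eqref{eq:var}, and $B\epsilon\le1+\rho$,
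\[
\frac{N\epsilon^2}{2\sigma^2+2\epsilon/3}\ge\frac{3(1+\rho)}{2B\sigma^2+2B\epsilon/3}\,\ln\frac{2MK}\delta>\ln\frac{2MK}\delta .
\]
So each of the $MB\le MK$ estimates fails with probability less than $\delta/(MK)$.
\end{IEEEproof}

\subsubsection{Allocation phase}
We next show that nothing is lost by ignoring loads above $B$.

\begin{lem}\label{lem:alloc}
Suppose that $\epsilon$ is admissible and that $\mathcal E$ occurs. Then the allocation phase has zero regret and obeys the fairness rule.
\end{lem}

\begin{IEEEproof}
Choose an optimal allocation $f^*$ with the least value of $\sum_mf^*(m)^2$. Suppose that some channel $m$ has load $n>(1+\rho)/\epsilon$. Another channel has load at most $(K-n)/(M-1)\le\rho$. Move one user there from $m$, and call the result $f$. As $n>1+\rho$, the sum of squares falls, so $f$ is suboptimal. Only the user who moves and the users she joins can lose reward, so
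\[
J(f^*)-J(f)\le1+\rho<n\epsilon .
\]
But lowering $\mu(m,n)$ by $\epsilon$ lowers $J(f^*)$ by $n\epsilon$ and leaves $J(f)$ unchanged. This contradicts admissibility.

Hence $f^*$ has loads at most $B$, and is one of the leader's candidates. By $\mathcal E$ and admissibility, she prefers it to every suboptimal candidate, so $\hat f$ is optimal. Every slot of the allocation phase realizes $\hat f$. Finally, each channel fills at most $\lfloor K/2\rfloor$ consecutive places in the sorted list, while the two places given to a user are at least $\lfloor K/2\rfloor$ apart. Her two channels are therefore different, as fairness requires.
\end{IEEEproof}

\subsubsection{Main Result}
It remains to count the slots before the allocation phase.

\begin{thm}\label{thm:sto}
Let $\epsilon$ be admissible and $\delta\in(0,1)$. If all users run Algorithm \ref{alg:sto}, there is an event $\mathcal E$ of probability greater than $1-\delta$ such that, for every $T$,
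\[
\E[R(T)\mid\mathcal E]\le K\,(7T_1+4K^2+144K).
\]
This is at most the bound \eqref{eq:bv1}, with $T_c=T_0$ and any $N_0\ge2$.
\end{thm}

\begin{IEEEproof}
Estimation takes $MBN\le3T_1+MB\le4T_1$ slots. By \eqref{eq:rho}, sending the channels takes $2(K-1)\lceil\log_2M\rceil\le3K\ln(2M)\le3T_1$ slots. Lemma \ref{lem:alloc} then gives $R(T)\le K(\tau+7T_1)$ on $\mathcal E$, and Lemmas \ref{lem:rank} and \ref{lem:est} give the first claim.

For the second, $T_0\ge32T_1$, and \eqref{eq:rho} gives $T_0\ge64K\ln8\ge128K$. Hence $7T_1+144K\le2T_0$. Also $4K^3\le N_0K^2Me^\rho$ by \eqref{eq:rho}.
\end{IEEEproof}

\begin{remk}
If $T_x\ge3$, fairness can be enforced from the first slot, at the cost of at most doubling the bound. After each slot of steps 1--4, insert a slot in which every user moves to the next channel modulo $M$. Then shorten the first allocation period by one slot.
\end{remk}

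\section{Adversarial Setting}

\subsection{Algorithm}

After Rank, time is divided into blocks. In each block the leader announces an assignment, the users play it, and each user reports her loss by a single random bit. Set
\[
L=\lceil T^{1/3}\rceil,\qquad n=L^2,\qquad \eta=\sqrt{\frac{2\ln M}{nKM}} .
\]
Since $nL\ge T$, the $n$ blocks of Algorithm \ref{alg:ad} cover the horizon. For the analysis we let all blocks run to completion and set all rewards after slot $T$ to zero. This does not change the regret.

\begin{algorithm}[h]
\caption{Adversarial rewards}\label{alg:ad}
\begin{algorithmic}[1]
\State Run Rank.
\For{block $j=1,\dots,n$}
\State The leader draws $\pi_j\in\Pi$ from $p_j(\pi)\propto\exp\bigl(-\eta\sum_{i<j}\hat\ell_i(\pi)\bigr)$, and sends $\pi_j(k)$ to each user $k\ge2$.
\State \emph{Play.} Each user $k$ selects channel $\pi_j(k)$ for $L$ slots.
\State Each user $k$ draws a bit $X_{jk}$ whose mean is one minus her average reward in those slots. Users $2,\dots,K$ send their bits to the leader.
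\State With $q_j(k,m)=\sum_{\pi:\pi(k)=m}p_j(\pi)$, the leader sets
\[
\hat\ell_j(\pi)=\sum_{k=1}^K\frac{X_{jk}\,\mathbf 1\{\pi_j(k)=\pi(k)\}}{q_j(k,\pi(k))},\qquad\pi\in\Pi .
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\subsubsection{Regret during play}
There are no collisions in the Play slots, and the assignment played has exactly the law $p_j$. The single-learner calculation therefore applies.

\begin{lem}\label{lem:play}
Against any $\pi^*\in\Pi$, the expected regret in the Play slots is at most $KL^2\sqrt{2KM\ln M}$.
\end{lem}

\begin{IEEEproof}
Condition on the outcome of Rank, which fixes the ranks and the positions of the blocks. Let $\ell_j(k,m)$ be one minus the average of $g^k_t(m)$ over the Play slots of block $j$, and let $\ell_j(\pi)=\sum_k\ell_j(k,\pi(k))$. These numbers are now deterministic, and the regret in question is $L\sum_j(\ell_j(\pi_j)-\ell_j(\pi^*))$.

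Write $\E_j$ for expectation given the history before block $j$. The event $\pi_j(k)=m$ has conditional probability $q_j(k,m)$, and on this event $X_{jk}$ has mean $\ell_j(k,m)$. Hence $\E_j[\hat\ell_j(\pi)]=\ell_j(\pi)$. By the Cauchy--Schwarz inequality,
\[
\sum_\pi p_j(\pi)\,\E_j[\hat\ell_j(\pi)^2]\le K\sum_k\sum_\pi\frac{p_j(\pi)}{q_j(k,\pi(k))}=K^2M .
\]
Let $W_j=\sum_\pi\exp\bigl(-\eta\sum_{i<j}\hat\ell_i(\pi)\bigr)$, so that $W_1\le M^K$. Apply $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and then $\ln y\le y-1$, to each ratio $W_{j+1}/W_j=\sum_\pi p_j(\pi)e^{-\eta\hat\ell_j(\pi)}$. This gives
\[
-\eta\sum_j\hat\ell_j(\pi^*)-K\ln M\le\ln\frac{W_{n+1}}{W_1}
\le\sum_j\sum_\pi p_j(\pi)\left(-\eta\hat\ell_j(\pi)+\frac{\eta^2}2\hat\ell_j(\pi)^2\right).
\]
Taking expectations and dividing by $\eta$,
\[
\E\Bigl[\sum_j\bigl(\ell_j(\pi_j)-\ell_j(\pi^*)\bigr)\Bigr]\le\frac{K\ln M}\eta+\frac{\eta nK^2M}2=KL\sqrt{2KM\ln M}.
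\]
Multiply by $L$.
\end{IEEEproof}

\subsubsection{Main Result}
We now add the cost of signaling.

\begin{thm}\label{thm:ad}
Let $C=(K-1)M+\sqrt{2KM\ln M}$. If all users run Algorithm \ref{alg:ad}, then
\[
\E[R(T)]\le K\left(C\lceil T^{1/3}\rceil^2+4K^2+144K\right).
\]
Moreover, $\E[R(T)]$ is at most the bound \eqref{eq:bv2} for every $T$ and every $K\le M$.
\end{thm}

\begin{IEEEproof}
Each block has $(K-1)(\lceil\log_2M\rceil+1)\le(K-1)M$ signaling slots, and each slot costs at most $K$. Together with Lemmas \ref{lem:rank} and \ref{lem:play}, this gives the first claim.

If $T\le H^4$, then \eqref{eq:bv2} follows from the trivial bound $KT$. So let $T>H^4$. The inequality $(a+b)^2\ge4ab$, applied to the first and last terms of $H$, gives $H^2\ge20KM^K\ge40K$. Thus $T>H^4\ge1600K^2$, and therefore
\[
\lceil T^{1/3}\rceil^2\le T^{3/4},\qquad 4K^2+144K\le\tfrac13H^4\le\tfrac13HT^{3/4}.
\]
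It remains to check that $C\le\frac23H$. For $K=1$ this follows from the first term of $H$. For $K\ge2$ we have $C\le2KM$ and $H^2\ge20KM^K\ge10K^2M^2$.
\end{IEEEproof}

\section{Conclusions}

Two channels and collision sensing are enough for any number of anonymous users to count and rank themselves without error, in expected time $O(K^2)$. After this step, both main bounds of \cite{BV} follow from arguments about a single learner, with constants polynomial in $K$ and $M$. We have not tried to make the leader's computations efficient, and we have not treated the extensions in \cite{BV} in which users arrive and depart.

\section{Appendix}

We show that neither main theorem of \cite{BV} holds exactly as printed. Nothing above depends on this section.

\subsection{The accuracy parameter}

\begin{prop}
Let $K=2$, $M=3$ and $\beta=1$, and fix $\epsilon$ and $\delta<\frac12$. No algorithm satisfies \eqref{eq:bv1} for all reward distributions and all $T$.
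\end{prop}

\begin{IEEEproof}
This is the standard two-point argument. Consider two instances with independent Bernoulli rewards of means $(1,\frac12+\theta,\frac12-\theta)$ and $(1,\frac12-\theta,\frac12+\theta)$, and zero reward on collision. Separability is vacuous since $\beta=1$. Let $\theta\to0$ and $T=\lceil\theta^{-3/2}\rceil$. The two laws of the history have relative entropy $O(T\theta^2)=o(1)$, so their total variation distance is $o(1)$ by Pinsker's inequality.

Every allocation loses at least $2\theta$ in one of the two instances. Thus every history has regret at least $\theta T$ in one of them. Hence in one instance $R(T)\ge\theta T$ with probability at least $\frac12-o(1)$. Given any event of probability greater than $1-\delta$, the expected regret is then at least $(\frac12-\delta-o(1))\theta T$, which is unbounded.
\end{IEEEproof}

\subsection{The original adversarial algorithm}

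For $K=M=2$ and $T=n^2$, Algorithm 7 of \cite{BV} uses $n$ blocks of $n$ slots, with $\phi=\sqrt{\ln2/(2n)}$, $\eta=0.95\phi$ and $\gamma=2.1\phi$. Each user keeps scores $G(1)$ and $G(2)$, initially zero, and sets
\[
p(i)=(1-\gamma)\frac{e^{\eta G(i)}}{e^{\eta G(1)}+e^{\eta G(2)}}+\frac\gamma2 .
\]
In each block she samples from $p$ until she is alone on a channel $a$, and then stays there. If her average reward there is $g$, she adds $(g\mathbf 1\{a=i\}+\phi)/p(i)$ to each $G(i)$. The proof in \cite{BV} applies the Exp3.P bound to this process, but the channel $a$ does not have law $p$.

\begin{prop}
There are reward sequences, fixed in advance, on which this algorithm has expected regret at least $(0.04-o(1))T$.
\end{prop}

\begin{IEEEproof}
Give user $k$ reward $u$ on channel $k$ and reward $v$ on the other channel. Let $(u,v)=(1,0)$ in the first $r=\lceil n^{3/4}\rceil$ blocks, and $(u,v)=(0.96,1)$ afterwards. Call a block \emph{straight} if each user $k$ settles on channel $k$, and \emph{crossed} if they settle the other way.

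By symmetry, the two users always have the same values of $D=\eta(G(k)-G(3-k))$ and of
\[
x=p(3-k)=\frac{1-\gamma}{1+e^D}+1.05\phi .
\]
Each attempt ends in a collision with probability $2x(1-x)\le\frac12$. At a cost of $n2^{1-n}=o(1)$ in probability, we may therefore suppose that the users settle in every block. A block is then crossed with conditional probability $q=x^2/(x^2+(1-x)^2)\le2x^2$. A straight block increases $D$ by
\[
\eta\left(\frac{u+\phi}{1-x}-\frac\phi x\right)\ge\eta\left(0.96-\frac1{1.05}\right)\ge\frac\eta{200}.
\]

Among the first $r$ blocks, a crossed block changes $D$ by $\eta\phi\bigl(\frac1{1-x}-\frac1x\bigr)$. This is negative only when $D>0$, and the decrease is at most $\eta\phi/x\le\eta$. So $D\ge-\eta$ throughout these blocks, and for large $n$ each is straight with conditional probability at least $\frac13$. With probability $1-o(1)$, at least $r/4$ of them are straight. The expected total decrease of $D$ in these blocks is at most $2r\eta\phi=o(1)$. Hence, with probability $1-o(1)$, after block $r$ we have $D\ge\eta r/800-1=\Omega(n^{1/4})$, and so $x\le1.1\phi$.

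From then on, $x$ decreases until the first crossed block. The probability that such a block occurs is at most
\[
\frac{n(1.1\phi)^2}{(1-1.1\phi)^2}=\frac{1.21\ln2}2+o(1)<0.43
\]
for large $n$. So with probability at least $\frac12$, all blocks after the first $r$ are straight.

Compare with the crossed assignment. In the first $r$ blocks the regret is at least $-2rn$. Afterwards it is nonnegative in every slot, and at least $0.08$ in every slot of a straight block. The expected regret is therefore at least $0.04(n-r)n-2rn=(0.04-o(1))T$.
\end{IEEEproof}

\end{document}
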